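\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{How many words must the batch learner record?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the density of overlaps behaves like $(1-x)^\beta$ at $1$, the
batch learning algorithm identifies one of $n+1$ concepts from about
$n^{1/(1+\beta)}$ words, all of which it records. We determine, up to
constant factors, the speed of the best learner who may keep only $k$
words of his own choosing, together with $k$ names of concepts. For
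$\beta>0$ he needs $n^{1/(1+\beta)}+n/(k^{1+\beta}\log n)$ steps. So
the speed of batch learning is attainable with about
$n^{\beta/(1+\beta)^2}\le n^{1/4}$ recorded words, and with no fewer.
For uniform overlaps he needs $n+(n\log n)/k$ steps. A single word
carries on the order of $n$ bits, so these lower bounds do not follow
from trade-offs which count bits of memory.
\end{abstract}
\maketitle

\section*{Introduction}
Rivin \cite{riv} compared the \emph{batch learning algorithm} with
two algorithms which record no words, the \emph{memoryless learner}
and \emph{learning with full memory}. Suppose that the overlaps
between concepts are random, with density $f(1-x)\sim cx^\beta$ as
$x\to0$. The batch learner is then faster by a power of the number of
concepts if $\beta>0$, and by a logarithm if $\beta=0$. He pays for
this by writing down everything that the teacher says.

It is easy to see that the order of his speed cannot be improved
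(Lemma \ref{anyone}). We ask how far the price can be lowered. Give
the student a notebook of $k$ pages, each with room for one word and
the name of one concept, and let him use it in any way he likes. Our
main result is the following.

\begin{itheorem}\label{main}
Fix $0<\Delta<1$ and assume the independence hypothesis of \cite{riv}.
Let $N_\Delta(k)$ be the least number of steps after which some
student with $k$ pages names the right one of $n+1$ concepts with
probability at least $1-\Delta$. For large $n$, uniformly in $k\ge3$:
\begin{itemize}
\item if $\beta>0$, then
$$N_\Delta(k)=\Theta\left(n^{\frac1{1+\beta}}+
\frac{n}{k^{1+\beta}\log n}\right);$$
\item if $\beta=0$, in particular if the overlaps are uniform, then
$$N_\Delta(k)=\Theta\left(n+\frac{n\log n}{k}\right);$$
\item if $-1<\beta<0$, then $N_\Delta(k)=\Theta(n^{1/(1+\beta)})$.
\end{itemize}
\end{itheorem}

The substance of the theorem lies in the first two lower bounds. The
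rest of this Introduction describes the learners. Section \ref{model}
sets up the model and states a finer theorem, in which words and other
memory are counted separately. Section \ref{prev} discusses earlier
work, and Section \ref{general} contains the general tools. The three
cases are treated in Sections \ref{big}--\ref{small}, and the
algorithms are compared in Section \ref{compare}.

\subsection*{Batch Learning}
There are concepts $R_0,\dots,R_n$. One is the \emph{target}, and the
others are its \emph{rivals}. At each step the teacher utters a random
word referring to the target, and the student looks up the list of all
concepts to which that word refers. A concept missing from the list is
\emph{refuted}. The batch learner keeps all the words, and is done
when they refute every rival.

\subsection*{Learning with a Notebook}
Each of the $k$ pages holds at most one word, and one number from
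$\{0,\dots,n\}$. On hearing a word, the student may perform any
computation on that word, the notebook, the \emph{date} (the number of
the step) and a random seed. He then rewrites the notebook. The new
numbers are arbitrary, and the new words are chosen from the old ones
and the one just heard. Everything else is forgotten. After a
prescribed number $T$ of steps he names a concept.

\section{The mathematical model}\label{model}
Since we consider all possible students, the index $J$ of the target
has to be hidden, and we take it uniform in $\{0,\dots,n\}$. We
identify the $t$-th word with its list, a vector
$X_t\in\{0,1\}^{n+1}$, and regard the words as the rows of a matrix.
For a set $A$ of dates, $X_A=(X_t)_{t\in A}$.

The overlaps $p_i$, $i\ne J$, are independent with distribution
$\mathcal F$, and $p_J=1$. The student knows $\mathcal F$ but not the
overlaps. Given the overlaps, the entries $X_{t,i}$ are independent,
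and $X_{t,i}=1$ with probability $p_i$. This is the \emph{independence
hypothesis}. The probability of success is taken over $J$, the
overlaps and the words. By fixing the best seed we may assume that the
student is deterministic.

We write $q_i=1-p_i$ and $\alpha=1+\beta>0$. We assume that
$\mathcal F$ has a density with $f(1-x)\sim cx^\beta$, $c>0$. The
distribution function $H$ of $q_i$ and the moments $m_t$ of
$\mathcal F$ then satisfy, for $0<x\le1$ and $t\ge1$,
\begin{equation}\label{moments}
H(x)=\Theta(x^\alpha),\qquad
m_t=\int_0^1t(1-x)^{t-1}H(x)\,dx=\Theta(t^{-\alpha}).
\end{equation}
Logarithms are natural and $n$ is large. Constants may depend on
$\mathcal F$ and $\Delta$ only, and $C$ may change from line to line.

\begin{definition}
A \emph{$(k,b)$-student} has at time $t$ a state $M_t$, taken from a
set of at most $e^b$ elements. The state and the date determine a set
$I_t\subseteq\{1,\dots,t\}$ of at most $k$ dates. His
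\emph{configuration} is $Y_t=(M_t,X_{I_t})$, with $Y_0=y_0$ fixed. The
state $M_t$ is an arbitrary function of $(t,Y_{t-1},X_t)$, subject to
$$I_t\subseteq I_{t-1}\cup\{t\}.$$
His answer $\hat J$ is a function of $Y_T$. He has a \emph{fixed
schedule} if $I_t$ depends on $t$ alone.
\end{definition}

Let $N_\Delta(k,b)$ be the least $T$ for which some $(k,b)$-student
succeeds with probability at least $1-\Delta$.

\begin{theorem}\label{fine}
Uniformly in $k\ge1$ and $b\ge3\log(n+1)$:
\begin{itemize}
\item if $\alpha>1$, then
$N_\Delta(k,b)=\Theta\bigl(n^{1/\alpha}+n/(k^{\beta}b)\bigr)$;
\item if $\alpha=1$ and $k\le n^{1/20}$, then
$N_\Delta(k,b)=\Theta\bigl(n+(n\log^2n)/b\bigr)$;
\item if $\alpha<1$, then $N_\Delta(k,b)=\Theta(n^{1/\alpha})$.
\end{itemize}
The upper bounds are attained with fixed schedules.
\end{theorem}

\begin{proof}[Deduction of Theorem \ref{main}]
A $(k,k\log(n+1))$-student with a fixed schedule fits into $k$ pages.
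This gives the upper bounds, and shows that $T=N_\Delta(k)$ is at most
a power of $n$. Conversely, a student with $k$ pages is a
$(k,b)$-student whose state lists, for each page, the number on it and
the date of the word on it ($0$ if there is none). Here
$b=k\log((n+1)(T+1))=O(k\log n)$, and the lower bounds follow. In the
remaining case $\alpha=1$, $k>n^{1/20}$, use Lemma \ref{anyone}.
\end{proof}

\section{Previous results}\label{prev}
For fixed $\Delta$, the orders of magnitude (in probability, over the
overlaps) found by Komarova and Rivin \cite{kr1,kr2} and by Rivin
\cite{riv} are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\beta>0$ & $\beta=0$ & $\beta<0$\\ \hline
memoryless, or full memory & $n$ & $n\log n$ & $n^{1/\alpha}$\\
batch & $n^{1/\alpha}$ & $n$ & $n^{1/\alpha}$
\end{tabular}
\end{center}
These are analyses of three particular algorithms.

Learners who keep a bounded number of examples have been studied in
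inductive inference \cite{lz,cjlz}. Recently Kleinberg, Mehrotra,
Saberi and Velegkas \cite{kmsv} showed that, for language generation,
chosen examples can be more useful than the most recent ones. This
work concerns what is achievable in the limit, and not the number of
random examples needed.

The closest quantitative results concern the search for one
exceptional coordinate among $n$. They are due to Shamir \cite{sha},
Braverman et al.\ \cite{bgmnw}, and Garg, Hastings, Pabbaraju and
Sharan \cite{ghps}. For a signal of constant strength, these methods
give bounds of the form
$$(\text{bits of memory})\times(\text{samples})=\Omega(n).$$
The term $n/b$ in Theorem \ref{fine} for $k=1$ has this familiar form.
Such a bound says nothing once the student may keep even one word,
since a word is $n+1$ bits long. Counting all bits alike cannot give
the right answer here: with $n+1$ unrestricted bits the student could
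store the set of unrefuted concepts, and so match the batch learner.

Two of our tools have close antecedents. Lemma \ref{columns} is a
conditional form of the level-one, or Chang, inequality; see
\cite{imr}. The squared Hellinger distance is known to be subadditive
up to a constant factor \cite{jay,fhqr}. We use subadditivity at each
of about $\log n$ scales, and so cannot afford that factor. Lemma
\ref{div} gives an equivalent quantity for which the factor is $1$. It
is a reweighting of the supremum of Le Cam divergences which appears
in the study of contraction coefficients \cite{op}.

\section{General bounds}\label{general}
For $q=(q_0,\dots,q_n)$, let $P_q$ be the law of the words when the
overlaps are $1-q_i$ and there is no target. Let $P_q^j$ be the law
with $q_j$ replaced by $0$. Draw all $n+1$ overlaps from $\mathcal F$.
The probability of success is
$S=\frac1{n+1}\sum_j\E P^j_q(\hat J=j)$. Since $P_q^j$ does not depend
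on $q_j$, for every $\varphi\ge0$ we have
\begin{equation}\label{plant}
\E\sum_j\varphi(q_j)P_q^j(\hat J=j)=(n+1)\,S\,\E\varphi(q_0).
\end{equation}
Each of our lower bounds uses a different $\varphi$.

\begin{lemma}\label{anyone}
Any student with $S\ge1-\Delta$, whatever his memory, has
$T=\Omega(n^{1/\alpha})$.
\end{lemma}
\begin{proof}
The law $P_q^j$ is $P_q$ conditioned on column $j$ consisting of ones,
so $p_j^TP_q^j(\hat J=j)\le P_q(\hat J=j)$. Taking
$\varphi(x)=(1-x)^T$ in (\ref{plant}) gives $(n+1)Sm_T\le1$. Now apply
(\ref{moments}).
\end{proof}

\begin{lemma}\label{queue}
Let $b\ge3\log(n+1)$. A student with at most $e^b$ states who records
no words can succeed with probability $1-\Delta$ in
$O(n+(n\log^2n)/b)$ steps if $\alpha=1$, and in $O(n^{1/\alpha})$
steps if $\alpha<1$.
\end{lemma}
\begin{proof}
Let $v=\lfloor b/\log(n+1)\rfloor\ge3$. The student admits the
concepts in order and tests up to $v-1$ at a time. He replaces each
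refuted concept by the next one, while any are left. The candidates
form a nonempty set, so $v$ numbers describe them and the last concept
admitted.

Let $\tau_i$ be the number of words against which rival $i$ is tested.
Then $\PP(\tau_i>t)=m_t$. While concepts are waiting, at least $v-2$
rivals are being tested. So only the target remains after
$\sum_i\tau_i/(v-2)+\max_i\tau_i$ steps. Choose $t_0=O(n^{1/\alpha})$
with $\PP(\max_i\tau_i>t_0)\le nm_{t_0}\le\Delta/2$. The expectation
of $\sum_i\min(\tau_i,t_0)$ is $n\sum_{t<t_0}m_t$. This is
$O(n\log n)$ if $\alpha=1$ and $O(n^{1/\alpha})$ if $\alpha<1$.
Markov's inequality finishes the proof.
\end{proof}

The next lemma says that a short message tells us little about most
columns, even if it comes with some complete rows of its own choosing.

\begin{lemma}\label{columns}
Let $X$ be a finite random $0$--$1$ matrix with independent columns,
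and let $\sigma$ be a function of $X$ with at most $e^b$ values. For
each value $a$, let $A_a$ be a set of rows. For each $j$ in some set
of columns, let $\xi_{a,j}$ be a function of column $j$ with values in
an interval of length $2$. Put $Z=(\sigma,X_{A_\sigma})$ and
$\theta_j(a,x)=\E(\xi_{a,j}\mid X_{A_a}=x)$. Then
$$\E\sum_j\bigl(\E(\xi_{\sigma,j}\mid Z)-\theta_j(Z)\bigr)^2\le2b.$$
\end{lemma}
\begin{proof}
Fix a possible value $(a,x)$ of $Z$. Let $\epsilon_j$ be the
corresponding differences, and let
$g(a,x)=\PP(\sigma=a\mid X_{A_a}=x)$. Put
$U=\sum_j\epsilon_j(\xi_{a,j}-\theta_j(a,x))$. Given only $X_{A_a}=x$,
the columns are still independent. By Jensen's inequality and
Hoeffding's lemma,
$$g\,e^{|\epsilon|^2}\le g\,\E(e^U\mid Z=(a,x))
\le\E(e^U\mid X_{A_a}=x)\le e^{|\epsilon|^2/2}.$$
Thus $|\epsilon|^2\le2\log(1/g)$. Finally,
$\E(1/g(Z))\le\sum_{a,x}\PP(X_{A_a}=x)\le e^b$, and we apply Jensen's
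inequality again.
\end{proof}

\subsection{A subadditive divergence}
For nonnegative measures on a finite set, let
$\rho(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. We write
$K(x)$ for the row $K(x,\cdot)$ of a nonnegative kernel. Since
$\rho^2$ is jointly convex and homogeneous, $\rho$ does not increase
when a Markov kernel is applied to both arguments. For the same
reason, for all kernels $K,L$ and events $B$,
\begin{gather}
\rho^2(PK,PL)\le\sum_xP(x)\rho^2(K(x),L(x)),\label{convex}\\
P(B)\le2Q(B)+2\rho^2(P,Q).\label{event}
\end{gather}

\begin{definition}
For probability measures $P,Q$, with the convention $0/0=0$, let
$$\Psi_r(P,Q)=\sum_x\frac{Q(x)^2}{Q(x)+rP(x)}-\frac1{1+r},\qquad
d(P,Q)=\sup_{r\ge0}\Psi_r(P,Q).$$
\end{definition}

\begin{lemma}\label{div}
For probability measures $P,Q,Q'$ and Markov kernels $K,L$,
\begin{gather}
\tfrac14\rho^2(P,Q)\le d(P,Q)\le\min\{1,4\rho^2(P,Q)\},\label{equiv}\\
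\sqrt{d(P,Q')}\le\sqrt{d(P,Q)}+2\rho(Q,Q'),\label{lip}\\
d(PK,QL)\le d(P,Q)+\sum_xQ(x)\,d(K(x),L(x)).\label{chain}
\end{gather}
\end{lemma}
\begin{proof}
Clearly $\Psi_0=0$ and $\Psi_r\le1$. For $r>0$ and $\lambda=r/(1+r)$,
$$\Psi_r(P,Q)=\lambda^2(1-\lambda)\sum_x
\frac{(P(x)-Q(x))^2}{\lambda P(x)+(1-\lambda)Q(x)}.$$
Taking $r=1$ gives $d\ge\rho^2/4$. The formula also shows that
$\sqrt{\Psi_r}$ is the $\ell^2$ norm of $F(\sqrt P,\sqrt Q)$, where
$$F(u,v)=\lambda\sqrt{1-\lambda}\;\frac{u^2-v^2}{\sqrt w},\qquad
w=\lambda u^2+(1-\lambda)v^2.$$
We compute
$$\left|\frac{\partial F}{\partial v}\right|=
\frac{\sqrt{1-\lambda}\,v}{\sqrt w}\cdot
\frac{\lambda w+\lambda u^2}{w}\le2.$$
This proves (\ref{lip}), and its case $Q=P$ completes (\ref{equiv}).

The function $(u,v)\mapsto v^2/(v+ru)$ is convex and homogeneous,
hence subadditive. Put $r_x=rP(x)/Q(x)$ when $Q(x)>0$. Summing over
such $x$,
\begin{align*}
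\Psi_r(PK,QL)+\frac1{1+r}
&\le\sum_xQ(x)\sum_z\frac{L(x,z)^2}{L(x,z)+r_xK(x,z)}\\
&\le\sum_xQ(x)\left(\frac1{1+r_x}+d(K(x),L(x))\right).
\end{align*}
Since $\sum_xQ(x)/(1+r_x)=\Psi_r(P,Q)+1/(1+r)$, we get (\ref{chain}).
\end{proof}

\section{$\alpha>1$}\label{big}
\subsection{The lower bound}
The following theorem makes no assumption on the overlaps. It says
that, of the concepts which $k$ words are unlikely to refute, the
student can deal with only $O(b)$ in every $k$ steps.

\begin{theorem}\label{core}
There is an absolute constant $C$ such that, for every $q$ and every
$(k,b)$-student with $k,b\ge1$,
$$\sum_{j:\ q_j\le1/(2k)}P_q^j(\hat J=j)\le Cb\left(1+\frac Tk\right).$$
\end{theorem}

The target leaves one obvious trace in the notebook: no recorded word
refutes it. We show that, for most $j$, it leaves almost no other. The
difficulty is that a word may be kept for any length of time, so the
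lesson does not split into pieces which share no words. We therefore
use induction on the length of a time interval.

Fix $q$. Until the theorem is proved, $j$ ranges over the indices with
$q_j\le1/(2k)$. For a set $A$ of dates put
$$\Lambda_j(A)=\prod_{t\in A}\frac{X_{t,j}}{p_j}.$$
For fixed $A$ this has mean $1$ under $P_q$, and it lies in $[0,2]$ if
$|A|\le k$.

For $s\le t$, let $K_{st}$ and $K^j_{st}$ be the transition kernels
from $Y_s$ to $Y_t$ under $P_q$ and $P_q^j$. Write $\E_y$ for
expectation under $P_q$ when the student starts at time $s$ from the
configuration $y$. Put $I_{st}=I_t\cap(s,t]$, and define
$$W^j_{st}(y,z)=\E_y\bigl(\Lambda_j(I_{st});\,Y_t=z\bigr)
\le2K_{st}(y,z).$$
This kernel accounts for the obvious trace only. Note that
$\Lambda_j(I_{st})$ is a function of $Y_t$. Let $L^j_{st}(y)$ be
$W^j_{st}(y)$ normalized to have mass $1$, or any probability measure
if $W^j_{st}(y)=0$.

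\begin{lemma}\label{local}
For $s\le u\le t$ and every configuration $y$ at time $s$,
\begin{gather}
\sum_j\rho^2\bigl(W^j_{su}L^j_{ut}(y),W^j_{st}(y)\bigr)\le25b,
\label{WL}\\
\sum_j\rho^2\bigl(L^j_{su}L^j_{ut}(y),L^j_{st}(y)\bigr)\le64b,
\label{LL}\\
\sum_j\rho^2\bigl(K^j_{st}(y),L^j_{st}(y)\bigr)\le12b
\quad\text{if }t-s\le k.\label{KL}
\end{gather}
\end{lemma}
\begin{proof}
We apply Lemma \ref{columns} three times to the words with dates in
$(s,t]$. Each time $\theta_j=1$, because the rows are independent.

First take $\sigma=M_t$, $A_\sigma=\emptyset$ and
$\xi_{\sigma,j}=\Lambda_j(I_{st})$. By Jensen's inequality the masses
$z_j$ of $W^j_{st}(y)$ satisfy $\sum_j(z_j-1)^2\le2b$. Since
$|\sqrt z-1|\le|z-1|$,
\begin{equation}\label{mass}
\sum_j\rho^2\bigl(W^j_{st}(y),L^j_{st}(y)\bigr)\le2b.
\end{equation}

Next let $D=I_{su}\setminus I_t$. A discarded word cannot be
recovered, so $I_{su}\sqcup I_{ut}=I_{st}\sqcup D$. Hence
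$$W^j_{su}W^j_{ut}(y,z)=
W^j_{st}(y,z)\,\E_y\bigl(\Lambda_j(D)\mid Y_t=z\bigr).$$
Take $\sigma=(M_u,M_t)$, which has at most $e^{2b}$ values, with
$A_\sigma=I_{st}$ and $\xi_{\sigma,j}=\Lambda_j(D)$. As $y$ is fixed,
$Y_t$ is a function of $Z$. Therefore
\begin{equation}\label{WW}
\begin{split}
\sum_j\rho^2\bigl(W^j_{su}W^j_{ut}(y),W^j_{st}(y)\bigr)
&\le2\sum_j\E_y\bigl(\E_y(\Lambda_j(D)\mid Y_t)-1\bigr)^2\\
&\le8b.
\end{split}
\end{equation}
By (\ref{convex}), (\ref{mass}) and $W^j_{su}\le2K_{su}$,
$$\sum_j\rho^2\bigl(W^j_{su}L^j_{ut}(y),W^j_{su}W^j_{ut}(y)\bigr)\le4b.$$
The triangle inequality gives (\ref{WL}), since $2+\sqrt8<5$. In
(\ref{WL}), replace $W^j_{su}$ by $L^j_{su}$ and $W^j_{st}$ by
$L^j_{st}$, using (\ref{mass}) and the fact that $L^j_{ut}$ is Markov.
This gives (\ref{LL}), since $5+2\sqrt2<8$.

Finally let $t-s\le k$ and $D=(s,t]\setminus I_t$. On the words in
question $P_q^j$ has density $\Lambda_j((s,t])$ with respect to $P_q$,
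so
$$K^j_{st}(y,z)=W^j_{st}(y,z)\,\E_y\bigl(\Lambda_j(D)\mid Y_t=z\bigr).$$
The argument for (\ref{WW}), now with $\sigma=M_t$, gives
$\sum_j\rho^2(K^j_{st}(y),W^j_{st}(y))\le4b$. Together with
(\ref{mass}) this proves (\ref{KL}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Put $\pi^j_s=W^j_{0s}(y_0)$. All these measures are bounded by twice
the same probability measure $K_{0s}(y_0)$. Define
$$e^j_{st}(y)=d\bigl(K^j_{st}(y),L^j_{st}(y)\bigr),\qquad
\cE(s,t)=\sum_{j,y}\pi^j_s(y)\,e^j_{st}(y).$$
By (\ref{equiv}) and (\ref{KL}), $\cE(s,t)\le96b$ when $t-s\le k$.

Let $s\le u\le t$. Since $K^j_{st}=K^j_{su}K^j_{ut}$, inequalities
(\ref{lip}) and (\ref{chain}) give
\begin{align*}
\sqrt{e^j_{st}(y)}\le{}&
\Bigl(e^j_{su}(y)+\sum_zL^j_{su}(y,z)e^j_{ut}(z)\Bigr)^{1/2}\\
&+2\rho\bigl(L^j_{su}L^j_{ut}(y),L^j_{st}(y)\bigr).
\end{align*}
Take the $\ell^2$ norm over $(j,y)$ with weights $\pi^j_s(y)$. By
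(\ref{LL}),
$$\sqrt{\cE(s,t)}\le\sqrt{\cE(s,u)+\cE'}+2\sqrt{128b},\qquad
\cE'=\sum_{j,z}(\pi^j_sL^j_{su})(z)\,e^j_{ut}(z).$$
Now use $e^j_{ut}\le1$, and then (\ref{WL}) at the times $0,s,u$:
$$\sqrt{\cE'}\le\sqrt{\cE(u,t)}+
\Bigl(\sum_j\rho^2(\pi^j_sL^j_{su},\pi^j_u)\Bigr)^{1/2}
\le\sqrt{\cE(u,t)}+5\sqrt b.$$
Altogether,
\begin{equation}\label{recursion}
\sqrt{\cE(s,t)}\le\sqrt{\cE(s,u)+\cE(u,t)}+28\sqrt b.
\end{equation}

Let $x_r$ be the maximum of $\sqrt{\cE(s,t)/b}$ over $t-s\le2^rk$.
Then $x_0\le10$ and $x_{r+1}\le\sqrt2\,x_r+28$, so $x_r=O(2^{r/2})$.
Thus $\cE(0,T)\le Cb(1+T/k)$. As $\pi_0^j$ is the unit mass at $y_0$,
it follows from (\ref{equiv}) and (\ref{mass}) that
$$\sum_j\rho^2\bigl(K^j_{0T}(y_0),\pi^j_T\bigr)\le Cb(1+T/k).$$
But $\sum_j\pi^j_T(\hat J=j)\le2\sum_jP_q(\hat J=j)\le2$, and
(\ref{event}) finishes the proof.
\end{proof}

Now take for $\varphi$ in (\ref{plant}) the indicator of
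$[0,1/(2k)]$. We obtain, for every $\mathcal F$,
$$(n+1)\,S\,H\!\left(\frac1{2k}\right)\le Cb\left(1+\frac Tk\right).$$
Suppose $S\ge1-\Delta$. If $k\le T$, this gives
$T=\Omega(n/(k^\beta b))$. If $k>T$ and $\beta>0$, then
$n/(k^\beta b)\le n/T^\beta=O(T)$ by Lemma \ref{anyone}. Together with
that lemma, this proves the first lower bound of Theorem \ref{fine}.

\subsection{The upper bound}
We may assume $k\le\lceil n^{1/\alpha}\rceil$, since at that value the
term $n/(k^\beta b)$ is already at most $n^{1/\alpha}$. Divide the
lesson into rounds $0,1,2,\dots$ of $h=\lceil k/2\rceil$ words. The
student keeps the words of round $0$ for ever, and those of each later
round until that round ends. He need not record the last word of a
round, so he holds at most $2h-1\le k$ words.

Let $V$ be the set of concepts which survive round $0$. The student
can always recompute it, and he renumbers its members $1,\dots,|V|$ in
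order. We have $\E|V|=1+nm_h=O(nk^{-\alpha})$. Given $J$ and round
$0$, a rival in $V$ survives $a$ specified later rounds with
probability
\begin{equation}\label{survive}
m_{(a+1)h}/m_h\le C(a+1)^{-\alpha}.
\end{equation}

The state is a set $A=\{i_1<\dots<i_l\}$ of candidates, initially
empty. With $i_0=0$, define its cost to be
$$w(A)=2\sum_{r=1}^l\log(1+i_r-i_{r-1}).$$
Deleting an element does not increase the cost. Call $A$
\emph{affordable} if $w(A)\le b-\log3$. There are at most $e^b$
affordable sets, because
$$\sum_Ae^{-w(A)}\le\sum_{l\ge0}(\pi^2/6-1)^l<3.$$

Split $V$ into consecutive groups of size $g=\lfloor\delta b\rfloor$
(the last may be smaller), where $\delta$ is a small constant. At the
end of round $r\ge1$ the student adds group $r$ to $A$, provided the
union is affordable. He then deletes the candidates refuted in round
$r$.

We claim that the target's group is refused with probability at most
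$\Delta/3$. Condition on $J$ and round $0$, and let this group be the
$r$-th. The union in question is contained in the set $A^*$ consisting
of group $r$ and, for $1\le a<r$, the members of group $r-a$ which
survive rounds $r-a,\dots,r-1$. If $A^*$ has $x_a$ members in group
$r-a$, then $\E x_a\le Cg(a+1)^{-\alpha}$ by (\ref{survive}). This
holds trivially for $a=0$ as well.

The first gap $i_1-i_0$ of $A^*$ costs at most $2\log(n+2)$. Charge
every other gap to the group of its left endpoint. Group $r-a$ is
charged at most $x_a$ gaps, of total length at most $(a+1)g$. Choose
$0<\eta<1$ with $\alpha(1-\eta)-\eta>1$, which is possible because
$\alpha>1$. By $\log(1+x)\le x^\eta/\eta$ and concavity, the expected
cost of these gaps is at most
$$\frac2\eta\sum_{a\ge0}(\E x_a)^{1-\eta}\bigl((a+1)g\bigr)^\eta\le Cg.$$
Since $b-\log3-2\log(n+2)\ge b/4$, the claim follows from Markov's
inequality when $\delta$ is small.

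With probability at least $1-\Delta/3$ there are at most
$r_1=\lceil Cnk^{-\alpha}/b\rceil$ groups. After round $r_1$ the
student stops adding groups. He goes on deleting for
$r_2=\lceil Cn^{1/\alpha}/h\rceil$ rounds, and then names a remaining
candidate, if there is one. The probability that some rival survives
those rounds is at most $nm_{r_2h}\le\Delta/3$. So he succeeds with
probability at least $1-\Delta$, after
$$h(1+r_1+r_2)=O\bigl(n^{1/\alpha}+n/(k^\beta b)\bigr)$$
steps. This completes the case $\alpha>1$ of Theorem \ref{fine}.

\section{$\alpha=1$}\label{critical}
By Lemmas \ref{anyone} and \ref{queue}, it remains to prove the
following.

\begin{theorem}\label{logs}
Let $\alpha=1$, $k\le n^{1/20}$ and $b\ge\log n$. Every
$(k,b)$-student with $S\ge1-\Delta$ has $Tb=\Omega(n\log^2n)$.
\end{theorem}

Theorem \ref{core} gives only $Tb=\Omega(n)$. One more logarithm comes
from $\sum_j1/q_j$, the total time for which the rivals have to be
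watched. The other arises because rivals which are hard to refute are
rare, so that it takes about $\log n$ bits to point at one.

We may assume $T\le n\log n$. Put $\ell=\lceil n^{0.3}\rceil$ and
divide the lesson into blocks of $\ell$ words. Since $T=\Omega(n)$, we
may complete the last block with ignored words, at most doubling $T$.
Throughout this section there is no target: all $n+1$ overlaps are
drawn from $\mathcal F$, and the words have law $P_q$. Call $j$
$$\text{\emph{slow} if }n^{-0.9}\le q_j\le n^{-0.8},\qquad
\text{\emph{medium} if }1/\ell\le q_j\le2/\ell.$$
These events have probabilities $O(n^{-0.8})$ and $\Theta(1/\ell)$. We
shall twice use the following consequence of Jensen's inequality. For
at most $e^b$ random variables $U_\sigma$,
\begin{equation}\label{max}
\E e^{U_\sigma}\le1\text{ for all }\sigma
\quad\Longrightarrow\quad\E\max_\sigma U_\sigma\le b.
\end{equation}

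Fix a block $(s,s+\ell]$, and let $V_j\in\{0,1\}^\ell$ be its $j$-th
column. Let $\one$ be the column of ones, and $\omega$ the uniform law
on the columns with exactly one zero. Put
$\nu=(\delta_\one+\omega)/2$. Given $q$, a medium column has no zero
with probability at least $1/10$, and exactly one zero with
probability at least $1/10$. Its law is therefore a mixture in which
$\nu$ has weight $1/10$. Put $\Gamma_j=*$ if $j$ is medium and this
component is used, and $\Gamma_j=V_j$ in every other case. For medium
$j$,
\begin{equation}\label{mask}
\PP(\Gamma_j=*\mid q)=\tfrac1{10},\qquad
\PP(\Gamma_j=\one\mid q)\ge\tfrac1{20}.
\end{equation}
Given $q$, the $\Gamma_j$ are independent of each other and of the
earlier words. Given $\Gamma$ as well, the starred columns are
independent with law $\nu$, and the others are known.

Start the student from a configuration $y$ at time $s$, and generate
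the columns other than $j$ from $\Gamma$ in this way. Let $Q_j^1$ and
$Q_j^0$ be the laws of $Y_{s+\ell}$ when $V_j=\one$ and when $V_j$ has
law $\omega$. The student's \emph{attention} to $j$ is
$$a_j(y,\Gamma)=\tfrac12\rho^2(Q^1_j,Q^0_j)\in[0,1].$$
This function involves neither $q$ nor $\Gamma_j$.

\begin{lemma}\label{medium}
$\E\sum_{j\ \mathrm{medium}}a_j(Y_s,\Gamma)\le60b+O(n^{0.45})$.
\end{lemma}
\begin{proof}
Fix $y$ and $\Gamma$, and let $N$ be the number of stars. Apply Lemma
\ref{columns} to the block, with $\sigma=M_{s+\ell}$ and
$A_\sigma=I_{s+\ell}\cap(s,s+\ell]$. For starred $j$ take $\xi_j=1$ if
$V_j=\one$, and $\xi_j=-1$ otherwise. The variables $Z$ and
$Y_{s+\ell}$ determine each other, so
$$\E\bigl(\E(\xi_j\mid Z)^2\bigr)=
\frac12\sum_z\frac{(Q_j^1(z)-Q_j^0(z))^2}{Q_j^1(z)+Q_j^0(z)}\ge a_j.$$

We have $\theta_j=-1$ if column $j$ has a zero in the rows $A_\sigma$,
and $0\le\theta_j\le k/\ell$ otherwise. For a fixed set of at most $k$
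rows, the number $N'$ of starred columns with a zero there is binomial
with mean at most $Nk/(2\ell)$. So $\E e^{N'}\le e^{Nk/\ell}$, and
(\ref{max}) gives $\E\sum_j\theta_j^2\le b+2Nk/\ell$. By Lemma
\ref{columns},
$$\sum_{j:\ \Gamma_j=*}a_j(y,\Gamma)\le4b+2\,\E\sum_j\theta_j^2
\le6b+4Nk/\ell.$$
Put $y=Y_s$ and take expectations. Since $a_j$ does not involve
$\Gamma_j$, by (\ref{mask}) the left side becomes one tenth of the
quantity in the lemma. On the right, $\E N=O(n/\ell)$ and
$nk/\ell^2\le n^{0.45}$.
\end{proof}

\begin{lemma}\label{slow}
$\E\sum_{j\ \mathrm{slow}}a_j(Y_s,\Gamma)\le400\,b/\log n$.
\end{lemma}
\begin{proof}
Fix any state $\sigma$ at time $s$, with its set of dates $I$, and put
$y_\sigma=(\sigma,X_I)$. We do not condition on $M_s=\sigma$. Given
$(X_I,\Gamma)$, the $q_j$ are independent.

Suppose that $\Gamma_j=\one$ and that column $j$ of $X_I$ has $z$
zeros. The likelihood of these data is at most $\ell^{-z}$ if $j$ is
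slow. By (\ref{mask}), it is at least
$\ell^{-z}(1-2/\ell)^k/20\ge\ell^{-z}/40$ if $j$ is medium. The
conditional odds of slow against medium are therefore
$O(n^{-0.8}\ell)=O(n^{-1/2})$.

Let $\gamma_j$ equal $(\log n)/100$ if $j$ is slow, $-n^{-0.48}$ if
$j$ is medium, and $0$ otherwise. Conditionally on $(X_I,\Gamma)$,
when $\Gamma_j=\one$,
$$\E e^{\gamma_j}\le1+n^{0.01}\,\PP(j\text{ slow})-
\tfrac12n^{-0.48}\,\PP(j\text{ medium})\le1.$$
By concavity, $\E e^{a\gamma_j}\le1$ for all $a\in[0,1]$. By
conditional independence, the variable
$$U_\sigma=\sum_{j:\ \Gamma_j=\one}a_j(y_\sigma,\Gamma)\,\gamma_j$$
satisfies $\E e^{U_\sigma}\le1$. So $\E U_{M_s}\le b$ by (\ref{max}).
With Lemma \ref{medium} this gives
$$\frac{\log n}{100}\,\E\sum_{j\text{ slow},\ \Gamma_j=\one}
a_j(Y_s,\Gamma)\le b+n^{-0.48}\bigl(60b+O(n^{0.45})\bigr)\le2b.$$
Given $q$, $Y_s$ and the other $\Gamma_i$, a slow $j$ has
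$\Gamma_j=\one$ with probability at least $1/2$. Dropping that
restriction therefore at most doubles the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{logs}]
Fix $q$ and a slow $j$. Let $K$ and $K^j$ be the transition kernels
across a block under $P_q$ and $P_q^j$. Under $P_q$, column $j$ of the
block has exactly one zero with probability at most $\ell q_j$, and
more than one with probability at most $(\ell q_j)^2/2$. By convexity
of $\rho^2$,
$$\rho^2(K^j(y),K(y))\le2\ell q_j\,\E(a_j(y,\Gamma)\mid q)+(\ell q_j)^2.$$
Let $\bar a_j$ be the sum of $a_j(Y_s,\Gamma)$ over the $T/\ell$
blocks. Apply (\ref{chain}) once for each block, and use (\ref{equiv})
and (\ref{event}). The result is
$$P^j_q(\hat J=j)\le2P_q(\hat J=j)+64\,\ell q_j\,\E(\bar a_j\mid q)
+32\,T\ell q_j^2.$$
Divide by $q_j$, sum over the slow $j$, and take expectations. By
(\ref{plant}) the left side becomes
$$(n+1)\,S\,\E(1/q_0;\ 0\text{ slow})=\Omega(n\log n).$$
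On the right, the first term contributes at most $2n^{0.9}$. The third
contributes $O(T\ell n\cdot n^{-1.6})=O(n^{0.7}\log n)$. The second
contributes $O(Tb/\log n)$, by Lemma \ref{slow}. Hence
$Tb=\Omega(n\log^2n)$.
\end{proof}

\section{$\alpha<1$}\label{small}
Here the bounds of Lemmas \ref{anyone} and \ref{queue} already agree.
This completes the proofs of Theorems \ref{fine} and \ref{main}.

\section{The algorithms compared}\label{compare}
Say that a student \emph{matches the batch learner} if he needs
$O(n^{1/\alpha})$ steps. Theorems \ref{main} and \ref{fine} give the
price of doing so.

\begin{theorem}
Some student with $k\ge3$ pages matches the batch learner
\begin{itemize}
\item for $\beta>0$, if and only if
$$k=\Omega\left(n^{\beta/(1+\beta)^2}(\log n)^{-1/(1+\beta)}\right);$$
\item for $\beta=0$, if and only if $k=\Omega(\log n)$;
\item for $-1<\beta<0$, always.
\end{itemize}
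For $\beta>0$, a student with a fixed schedule and $O(\log n)$ bits of
state can match the batch learner only if he has room for
$\Omega\bigl(n^{1/(1+\beta)}(\log n)^{-1/\beta}\bigr)$ words.
\end{theorem}

\begin{remark}
Let $\beta>0$ and $n^\varepsilon\le k\le n^{1/\alpha}$, with
$\varepsilon>0$ fixed. Then Theorem \ref{main} remains true, with
constants depending on $\varepsilon$, if the pages hold words only.
Indeed, two given words coincide with probability
$(1-2m_1+2m_2)^n$, which is exponentially small. So the first
$\lfloor k/2\rfloor$ words are distinct with probability $1-o(1)$. The
student can keep them, and use their order in the notebook to encode
$\lfloor k/2\rfloor!=e^{\Omega(k\log n)}$ states. He runs the
algorithm of Section \ref{big} on the other pages.
\end{remark}

For $\beta>0$, then, a student who holds a current guess and the most
recent words has to keep the batch learner's whole record, up to
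logarithmic factors, in order to keep pace with him. One who manages
his notebook freely needs a smaller power of $n$. The exponent
$\beta/(1+\beta)^2$ is largest at $\beta=1$, where the batch learner
records about $\sqrt n$ words, while on the order of
$n^{1/4}/\sqrt{\log n}$ are necessary and sufficient.

For $\beta=0$ the words on the pages do not affect the order of
$N_\Delta(k)$, since the student of Lemma \ref{queue} records none.
The $n\log n$ steps of the memoryless learner are then optimal, up to
a constant, for any bounded number of pages. For $\beta<0$ the
memoryless learner is within a constant factor of every student. We
have not determined the leading constants, or their dependence on
$\Delta$.

\end{document}
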